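\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\Y{\mathcal{Y}}
\def\O{\mathcal{O}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\w{\mathbf{w}}
\def\m{\mathbf{m}}
\def\tm{\widetilde{\mathbf{m}}}
\def\bu{\mathbf{u}}
\def\hn{\widehat{\nabla}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\rms}[1]{[\![#1]\!]}

\title{A Short Convergence Proof for Adversarial Fair\\
Self-supervised Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits SoFCLR, the algorithm of Qi, Hu, Lin and Yang for training a
contrastive encoder against a discriminator of a sensitive attribute. The
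objective is a compositional minimax game that is neither convex nor concave.
The existing analysis follows three estimation errors by separate recursions and
balances them in a weighted potential function. We ask: \emph{can one elementary
inequality do this work?} We show that it can, once the errors are measured by
their root mean square over the whole run. The bounds are then linear, and they
combine by substitution. The result is a short, self-contained proof of the
$\O(\epsilon^{-4})$ guarantee, for the same algorithm and assumptions, with the
same dependence on the data size, the batch sizes and the dual constant
$\lambda$.
\end{abstract}

\section{Introduction}

Contrastive learning trains an encoder without labels, but the learned
representations may reveal sensitive attributes. An adversarial remedy is to
penalize the encoder whenever a discriminator can recover the attribute. Qi et
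al.~\cite{qi} combine this penalty with a global contrastive loss, which gives
\begin{equation}\label{eq:problem}
\min_{\w}\max_{\w'}\;F(\w,\w'):=f_1(\w)+\frac1n\sum_{i=1}^n f_2(g_i(\w))
+\alpha\,\phi(\w,\w').
\end{equation}
Their main theorem states that a single-loop method, SoFCLR, finds an
$\epsilon$-stationary point of $\Phi(\w)=\max_{\w'}F(\w,\w')$ in
$\O(\epsilon^{-4})$ iterations, even with small batches.

There are two difficulties. (i) The algorithm maintains estimates of three
targets that move with $\w$: the inner values $g_i(\w)$, the set of optimal
discriminators, and $\nabla\Phi(\w)$. The errors in these estimates in turn move
$\w$. (ii) The maximization is not concave and may have many solutions. For (i),
the proof in~\cite{qi} derives two error recursions, imports a third, and joins
them in a potential with four terms. For (ii), it passes from a secant
inequality to the Polyak--\L{}ojasiewicz (PL) condition and then invokes a
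stability theorem for PL problems. \emph{How much of this does the theorem
need?} Our contributions are the following.
\begin{itemize}
\item[1.] We replace the three moving-target recursions and the potential by one
scalar lemma. In a time-averaged norm it reads
\[
\text{error}\;\le\;\text{initial term}+\text{noise}
+\text{lag}\times\text{speed of }\w .
\]
When one estimate feeds another, the noises add and the lags add. The analysis
ends with a single condition: step size times total lag is at most a constant.
\item[2.] We obtain stability of the maximizers from the secant inequality in
one line. The PL condition is not used, and no convergence, tracking or
stability result is imported.
\end{itemize}
Table~\ref{tab:compare} compares the closest analyses. The complete proof is in
Appendix~\ref{apd:analysis}.

\begin{table}[t]
\centering\small
\caption{The closest analyses. The first two treat problems that lack one of the
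components of~\eqref{eq:problem}.}\label{tab:compare}
\begin{tabular}{l|ccc}
\toprule
Reference & Sampled inner values & Dual condition & Moving-target arguments\\
\midrule
Guo et al.~\cite{guo} & No & concavity and PL & two\\
Wang and Yang~\cite{sox} & Yes & no dual player & two\\
Qi et al.~\cite{qi} & Yes & secant inequality & three\\
This paper & Yes & secant inequality & one, used three times\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

We discuss only proof techniques. For the literature on fair representation
learning, see~\cite{qi}.

{\bf Compositional and Minimax Optimization.} Tracking an inner function by a
moving average goes back at least to Wang, Fang and Liu~\cite{scgd}. Ghadimi et
al.~\cite{nasa} added gradient momentum, Wang and Yang~\cite{sox} analyzed
updates of sampled coordinates, and Yuan et al.~\cite{sogclr} applied these to
contrastive losses. Guo et al.~\cite{guo} analyzed momentum together with dual
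ascent. Our one-step contraction estimates and our descent inequality are the
standard ones from this line of work. General theories of coupled stochastic
approximation~\cite{shen,huang} also treat several auxiliary sequences together.
They assume that the auxiliary operators are strongly monotone, which the dual
player here need not be. We know of no earlier proof of the SoFCLR theorem other
than that of~\cite{qi}.

{\bf Small-Gain Arguments.} Bounding the norms of whole sequences in terms of
each other, and then closing the loop, is the small-gain method of
Zames~\cite{zames}. Nedi\'c et al.~\cite{diging} used it in distributed
optimization. Closest to our approach is the analysis of actor--critic by
Olshevsky and Gharesifard~\cite{og}, who replace a Lyapunov function by a
nonlinear small-gain theorem for time averages. The splitting of a tracking
error into initialization, noise and drift is also known~\cite{cutler,khod}. We
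borrow both ideas. Our observation is that for SoFCLR all the gains are linear
and come from the same lemma.

{\bf Stability of Solution Sets.} The stability theorem used in~\cite{qi} is due
to Nouiehed et al.~\cite{nouiehed}. We use instead two known elementary
implications: a secant inequality gives an error bound~\cite{karimi}, and an
error bound gives Lipschitz solution sets (see, e.g.,~\cite{kwon}). Both are
proved in~\eqref{eq:stable}.

\section{Preliminaries}

{\bf Notations.} Norms are Euclidean, and a function is $L$-smooth if its
gradient is $L$-Lipschitz. We write $g=(g_1,\dots,g_n)$ and
$\Y(\w)=\argmax_{\w'}\phi(\w,\w')$. Both players are unconstrained, and
$\alpha>0$. A random point $\w$ is $\epsilon$-stationary if
$\E\|\nabla\Phi(\w)\|^2\le\epsilon^2$. The symbol $\E_t$ denotes expectation
given all samples drawn before iteration $t$.

In the application, $E_\w$ is an encoder, $D_{\w'}$ is a discriminator, and
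\begin{align*}
f_1(\w)&=-\E\,E_\w(\A(\x))^\top E_\w(\A'(\x)), &
f_2(s)&=\tau\log(\epsilon_0'+s),\\
g_i(\w)&=\E\exp\big(E_\w(\A(\x_i))^\top E_\w(\tilde\x)/\tau\big), &
\phi(\w,\w')&=\E\log[D_{\w'}(E_\w(\A(\x)))]_a .
\end{align*}
Here $\A,\A'$ are random augmentations, $\tilde\x$ is a random negative example
for the image $\x_i$, $a$ is the sensitive attribute of $\x$, and
$\tau,\epsilon_0'>0$. The proof uses only Assumption~\ref{ass:1} below, and not
these formulas.

\section{Stochastic Algorithm and Analysis}

\subsection{Algorithm Design}\label{sec:alg}

Algorithm~\ref{alg:1} is SoFCLR with the momentum update, the version analyzed
in~\cite{qi}. Each iteration samples $B$ anchors, $B_-$ negatives per anchor,
and $B_a$ annotated examples. Negatives are taken from the batch, so
$B_-=\Theta(B)$. A hat denotes a mini-batch estimate at the current point
$(\w_t,\w'_t)$, averaged over the sampled augmentations.

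\begin{algorithm}[t]
\caption{SoFCLR~\cite{qi}}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a fixed $\w_1$ and possibly random $\w'_1,\bu_1,\tm_1$.
\FOR{$t=1,\dots,T$}
\STATE Draw a uniformly random $\B\subset\{1,\dots,n\}$ of size $B$, and form
the mini-batch estimates.
\STATE $u_{i,t+1}=(1-\gamma)u_{i,t}+\gamma\widehat g_i$ for $i\in\B$, and
$u_{i,t+1}=u_{i,t}$ for $i\notin\B$.
\STATE $\m_{t+1}=\hn f_1+\frac1B\sum_{i\in\B}f_2'(u_{i,t})\hn g_i
+\alpha\hn_\w\phi$.
\STATE $\tm_{t+1}=(1-\beta)\tm_t+\beta\m_{t+1}$.
\STATE $\w_{t+1}=\w_t-\eta\tm_{t+1}$ and $\w'_{t+1}=\w'_t+\eta'\hn_{\w'}\phi$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The initialization in~\cite{qi} takes each $u_{i,1}$ to be a mini-batch estimate
of $g_i(\w_1)$, takes $\w'_1$ with $\E\dist(\w'_1,\Y(\w_1))^2\le1$, and sets
$\tm_1=\m_2$. We call it the \emph{standard initialization}.

\subsection{Convergence Analysis}

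\begin{ass}\label{ass:1}
The following hold with positive constants.
\begin{enumerate}[label=(\alph*)]
\item $\Phi$ is $L$-smooth, and $\Phi(\w_1)-\inf\Phi\le\Delta$.
\item $f_1$ and the $g_i$ are differentiable, and each $g_i$ is $C_g$-Lipschitz.
On an interval containing all values of $g_i$, $\widehat g_i$ and $u_{i,1}$, the
function $f_2$ is $C_f$-Lipschitz and $L_f$-smooth.
\item $\phi$ is $L_\phi$-smooth.
\item For all $\w,\w'$, the set $\Y(\w)$ is nonempty and has a point $\w'_*$
nearest to $\w'$ such that
\[
\langle\w'_*-\w',\nabla_{\w'}\phi(\w,\w')\rangle\ge\lambda\|\w'-\w'_*\|^2 .
\]
\item Given the past, $\hn f_1$ is unbiased with variance at most $\sigma^2/B$,
and $\hn_\w\phi$, $\hn_{\w'}\phi$ are unbiased with variance at most
$\sigma^2/B_a$. Given the past and the event $i\in\B$, the estimates
$\widehat g_i$, $\hn g_i$ are unbiased with variance at most $\sigma^2/B_-$.
\end{enumerate}
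Enlarging $L_\phi$ if necessary, we take $\lambda\le L_\phi$.
\end{ass}

{\bf Remark:} This is the general assumption under which the formal theorem
of~\cite[Appendix~B]{qi} is stated. The conditions on the networks in the main
text of that paper serve only to supply (b) and (c). The secant inequality (d)
has the sign used in that appendix; the main text there prints the opposite
sign. Condition (e) is the mini-batch form in which that proof uses its variance
bounds. We need no independence between different estimates, and $B_-$ enters
only through (e). If correlation within a batch, for example from shared views
of an anchor, gives less variance reduction, then Theorem~\ref{thm:formal} holds
with the smaller effective value of $B_-$.

\begin{thm}[Qi et al.~\cite{qi}]\label{thm:main}
Let Assumption~\ref{ass:1} hold with $B_-=\Theta(B)$, and use the standard
initialization. For small $\epsilon>0$, there are parameters
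\[
\beta=\Theta(\min\{B,B_a\}\epsilon^2),\quad \gamma=\Theta(B\epsilon^2),\quad
\eta'=\Theta(\lambda B_a\epsilon^2),\quad
\eta=\Theta\big(\min\{\beta,\tfrac{B\gamma}{n},\lambda^2\eta'\}\big)
\]
for which $\frac1T\sum_{t=1}^T\E\|\nabla\Phi(\w_t)\|^2\le\epsilon^2$ after
\[
T=\O\Big(\max\Big\{\frac1{\min\{B,B_a\}},\frac n{B^2},
\frac1{\lambda^3B_a}\Big\}\epsilon^{-4}\Big)
\]
iterations. In particular, a uniformly chosen iterate is $\epsilon$-stationary.
\end{thm}

{\bf Remark:} As in~\cite{qi}, the hidden constants depend on
$L,L_f,C_f,C_g,L_\phi,\alpha,\sigma$ and $\Delta$. The factor $\lambda^2$ in
$\eta$ is suppressed in the main text of~\cite{qi} but appears in its proof.
Appendix~\ref{apd:main} gives explicit parameters for every $\epsilon>0$. They
agree with the original ones in their dependence on $\epsilon$, $n$, $\lambda$
and the batch sizes, though not in every constant. In particular, the printed
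limit $\eta\le2\beta/L$ is reduced by a numerical factor. The original proof
needs such a reduction too, since it requires $4L^2\eta^2/\beta^2\le1/4$.

{\bf Remark:} Avoiding the PL condition also repairs a step. The original
argument uses $\lambda/L_\phi$ as the PL constant implied by (c) and (d). The
function $-\lambda y^2/2$ with $L_\phi=\lambda<1$ shows that this is too large.
With the valid constant $\lambda^2/L_\phi$, that route gives $\lambda^{-4}$ in
the complexity. The direct bound~\eqref{eq:stable} gives the stated
$\lambda^{-3}$.

\section{Conclusions}

The convergence of SoFCLR follows from one tracking lemma, applied three times,
and the descent inequality for smooth functions. Averaging over time before
combining the errors removes the need for a potential function. Like the
original theorem, the result concerns the momentum update and does not cover the
Adam variant.

\begin{thebibliography}{99}\small
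\bibitem{cutler} J.~Cutler, D.~Drusvyatskiy, and Z.~Harchaoui. Stochastic
optimization under distributional drift. arXiv:2108.07356, 2021.
\bibitem{nasa} S.~Ghadimi, A.~Ruszczy\'nski, and M.~Wang. A single timescale
stochastic approximation method for nested stochastic optimization. \emph{SIAM
Journal on Optimization}, 2020.
\bibitem{guo} Z.~Guo, Y.~Xu, W.~Yin, R.~Jin, and T.~Yang. A novel convergence
analysis for algorithms of the Adam family and beyond. arXiv:2104.14840, 2021.
\bibitem{huang} Y.~Huang, Z.~Wu, S.~Ma, and Q.~Ling. Single-timescale
multi-sequence stochastic approximation without fixed point smoothness: Theories
and applications. arXiv:2410.13743, 2024.
\bibitem{karimi} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of
gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz
condition. In \emph{ECML PKDD}, 2016.
\bibitem{khod} S.~Khodadadian. Stochastic tracking of drifting affine fixed
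points. arXiv:2610.25699, 2026.
\bibitem{kwon} J.~Kwon, D.~Kwon, S.~Wright, and R.~Nowak. On penalty methods for
nonconvex bilevel optimization and first-order stochastic approximation.
arXiv:2309.01753, 2023.
\bibitem{diging} A.~Nedi\'c, A.~Olshevsky, and W.~Shi. Achieving geometric
convergence for distributed optimization over time-varying graphs. \emph{SIAM
Journal on Optimization}, 2017.
\bibitem{nouiehed} M.~Nouiehed, M.~Sanjabi, T.~Huang, J.~D.~Lee, and
M.~Razaviyayn. Solving a class of non-convex min-max games using iterative first
order methods. In \emph{NeurIPS}, 2019.
\bibitem{og} A.~Olshevsky and B.~Gharesifard. A small-gain analysis of single
timescale actor critic. arXiv:2203.02591, 2022.
\bibitem{qi} Q.~Qi, Q.~Hu, Q.~Lin, and T.~Yang. Provable optimization for
adversarial fair self-supervised contrastive learning. arXiv:2406.05686, 2024.
\bibitem{shen} H.~Shen and T.~Chen. A single-timescale analysis for stochastic
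approximation with multiple coupled sequences. arXiv:2206.10414, 2022.
\bibitem{sox} B.~Wang and T.~Yang. Finite-sum coupled compositional stochastic
optimization: Theory and applications. In \emph{ICML}, 2022. arXiv:2202.12396.
\bibitem{scgd} M.~Wang, E.~X.~Fang, and H.~Liu. Stochastic compositional
gradient descent: Algorithms for minimizing compositions of expected-value
functions. \emph{Mathematical Programming}, 2017.
\bibitem{sogclr} Z.~Yuan, Y.~Wu, Z.-H.~Qiu, X.~Du, L.~Zhang, D.~Zhou, and
T.~Yang. Provable stochastic optimization for global contrastive learning: Small
batch does not harm performance. In \emph{ICML}, 2022.
\bibitem{zames} G.~Zames. On the input-output stability of time-varying
nonlinear feedback systems, Part I. \emph{IEEE Transactions on Automatic
Control}, 1966.
\end{thebibliography}

\appendix

\section{Convergence Analysis of SoFCLR}\label{apd:analysis}

Fix $T\ge1$. For a sequence of random scalars or vectors $X_1,\dots,X_T$, put
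\[
\rms{X_t}=\Big(\frac1T\sum_{t=1}^T\E\|X_t\|^2\Big)^{1/2}.
\]
This is an $L^2$ norm, so it satisfies the triangle inequality. Let
$S=\rms{\tm_{t+1}}$, so that $\eta S$ is the root mean square length of a primal
step. The three errors are
\[
U_t=\frac{\|\bu_t-g(\w_t)\|}{\sqrt n},\qquad
Y_t=\dist(\w'_t,\Y(\w_t)),\qquad
M_t=\|\tm_{t+1}-\nabla\Phi(\w_t)\|.
\]
In the first lemma, $a_t$ stands for one of these errors, and $b_t$ for the same
error with the latest move of the target left out.

\begin{lem}[Tracking]\label{lem:track}
Let $\theta\in(0,1]$, $\kappa\ge0$ and $S<\infty$. Suppose that nonnegative
square-integrable random variables $a_t,b_t,\nu_t$ satisfy, for $2\le t\le T$,
\[
a_t\le b_t+\kappa\|\w_t-\w_{t-1}\|,\qquad
\E b_t^2\le(1-\theta)\E a_{t-1}^2+\theta\,\E\nu_t^2 .
\]
Then
\[
\rms{a_t}\le\sqrt{\frac{\E a_1^2}{\theta T}}+\rms{\nu_t}
+\frac{\kappa}{\theta}\,2\eta S .
\]
\end{lem}

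\begin{lem}[Bias and variance]\label{lem:bias}
Under Assumption~\ref{ass:1},
\[
\|\E_t\m_{t+1}-\nabla\Phi(\w_t)\|\le L_fC_gU_t+\alpha L_\phi Y_t,\qquad
\E_t\|\m_{t+1}-\E_t\m_{t+1}\|^2\le\sigma_m^2,
\]
where $\sigma_m=(\sigma+C_fC_g)/\sqrt B+C_f\sigma/\sqrt{B_-}
+\alpha\sigma/\sqrt{B_a}$.
\end{lem}

The quantitative form of Theorem~\ref{thm:main} involves a total lag $\Gamma$, a
total noise $N$ and an initial error $\Delta_0$. Each has one summand for each
of the three estimates:
\begin{align*}
\Gamma&=\frac L\beta+\frac{nL_fC_g^2}{B\gamma}
+\frac{\alpha L_\phi^2}{\lambda^2\eta'},\\
N&=\sigma_m\sqrt\beta+L_fC_g\sigma\sqrt{\frac{\gamma}{B_-}}
+\alpha L_\phi\sigma\sqrt{\frac{\eta'}{\lambda B_a}},\\
\Delta_0&=\frac{\E M_1^2}{L}+L_f\,\E U_1^2+\alpha\lambda\,\E Y_1^2 .
\end{align*}

\begin{thm}\label{thm:formal}
Let Assumption~\ref{ass:1} hold, with any initialization for which
$\Delta_0<\infty$. If $\beta,\gamma\in(0,1]$, $0<\eta'\le\lambda/L_\phi^2$ and
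$0<\eta\le1/(4\Gamma)$, then for every $T\ge1$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla\Phi(\w_t)\|^2\le
\frac{2\Delta+\Delta_0}{\eta T}+3N^2 .
\]
\end{thm}

\subsection{Proof of Lemma~\ref{lem:track}}

\begin{proof}
Set $b_1=a_1$, $a=\rms{a_t}$, $b=\rms{b_t}$ and
$r=\sqrt{\E a_1^2/(\theta T)}+\rms{\nu_t}$. Apply the triangle inequality to the
first hypothesis, and average the second over $t$:
\[
a\le b+\kappa\eta S,\qquad b^2\le(1-\theta)a^2+\theta r^2 .
\]
Multiplying the first inequality by $2a$ and using $2ab\le a^2+b^2$ gives
$a^2\le b^2+2\kappa\eta Sa$. By the second,
$a^2\le r^2+(2\kappa\eta S/\theta)a$. If $a\le r$, the claim holds. Otherwise,
divide by $a$ and use $r^2/a\le r$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bias}}

\begin{proof}
Let $\w'_*\in\Y(\w_t)$ be nearest to $\w'_t$. The differentiable function
$\Phi-F(\cdot,\w'_*)$ is nonnegative and vanishes at $\w_t$, so
$\nabla\Phi(\w_t)=\nabla_\w F(\w_t,\w'_*)$. Writing $c_i=f_2'(u_{i,t})$, we get
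\[
\E_t\m_{t+1}-\nabla\Phi(\w_t)
=\frac1n\sum_{i=1}^n\big(c_i-f_2'(g_i(\w_t))\big)\nabla g_i(\w_t)
+\alpha\big(\nabla_\w\phi(\w_t,\w'_t)-\nabla_\w\phi(\w_t,\w'_*)\big).
\]
The bias bound follows from (b), (c) and Cauchy--Schwarz. Next,
$\m_{t+1}-\E_t\m_{t+1}$ is the sum of
\[
\hn f_1-\nabla f_1,\quad
\frac1B\sum_{i\in\B}c_i\nabla g_i-\frac1n\sum_{i=1}^nc_i\nabla g_i,\quad
\frac1B\sum_{i\in\B}c_i(\hn g_i-\nabla g_i),\quad
\alpha(\hn_\w\phi-\nabla_\w\phi).
\]
Their conditional second moments are at most $\sigma^2/B$, $C_f^2C_g^2/B$,
$C_f^2\sigma^2/B_-$ and $\alpha^2\sigma^2/B_a$. The second bound is the variance
of a sample mean, the third uses Jensen's inequality and (e), and the other two
are (e). Now add the four $L^2$ norms.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formal}}

\begin{proof}
We check the two hypotheses of Lemma~\ref{lem:track} for each error. Since
$\Delta_0<\infty$ and $\nabla\Phi$ is Lipschitz, these one-step bounds also
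show, by induction on $t$, that $\w_t,U_t,Y_t,M_t,\tm_{t+1}$ are
square-integrable.

\medskip\noindent{\bf Inner values.} Let
$b_{t+1}=\|\bu_{t+1}-g(\w_t)\|/\sqrt n$. The first hypothesis holds with
$\kappa=C_g$. Coordinate $i$ is updated with probability $B/n$, so
\[
\E_t\big(u_{i,t+1}-g_i(\w_t)\big)^2\le
\Big(1-\frac Bn+\frac Bn(1-\gamma)^2\Big)\big(u_{i,t}-g_i(\w_t)\big)^2
+\frac Bn\cdot\frac{\gamma^2\sigma^2}{B_-}.
\]
Averaging over $i$ and using $(1-\gamma)^2\le1-\gamma$ gives the second
hypothesis with $\theta=B\gamma/n$ and $\nu_t^2=\gamma\sigma^2/B_-$. Hence
\begin{equation}\label{eq:U}
\rms{U_t}\le\sqrt{\frac{n\,\E U_1^2}{B\gamma T}}
+\sigma\sqrt{\frac\gamma{B_-}}+\frac{nC_g}{B\gamma}\,2\eta S .
\end{equation}

\medskip\noindent{\bf Discriminator.} Let $b_{t+1}=\dist(\w'_{t+1},\Y(\w_t))$.
Every $\y\in\Y(\w_t)$ has $\nabla_{\w'}\phi(\w_t,\y)=0$. By (d) with
Cauchy--Schwarz, and then by (c),
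\begin{equation}\label{eq:stable}
\lambda\dist(\y,\Y(\w_{t+1}))\le\|\nabla_{\w'}\phi(\w_{t+1},\y)\|
\le L_\phi\|\w_{t+1}-\w_t\| .
\end{equation}
So the first hypothesis holds with $\kappa=L_\phi/\lambda$. Take $\w'_*$ from
(d) at $(\w_t,\w'_t)$. Since $\|\nabla_{\w'}\phi(\w_t,\w'_t)\|\le L_\phi Y_t$,
expanding the square gives
\[
\E_tb_{t+1}^2\le\E_t\|\w'_t-\w'_*+\eta'\hn_{\w'}\phi\|^2
\le(1-2\lambda\eta'+L_\phi^2\eta'^2)Y_t^2+\frac{\eta'^2\sigma^2}{B_a}.
\]
As $L_\phi^2\eta'\le\lambda$, the second hypothesis holds with
$\theta=\lambda\eta'\le1$ and $\nu_t^2=\eta'\sigma^2/(\lambda B_a)$. Hence
\begin{equation}\label{eq:Y}
\rms{Y_t}\le\sqrt{\frac{\E Y_1^2}{\lambda\eta'T}}
+\sigma\sqrt{\frac{\eta'}{\lambda B_a}}
+\frac{L_\phi}{\lambda^2\eta'}\,2\eta S .
\end{equation}

\medskip\noindent{\bf Momentum.} For $t\ge2$, let $b_t$ be the norm of
\[
(1-\beta)\big(\tm_t-\nabla\Phi(\w_{t-1})\big)
+\beta\big(\m_{t+1}-\nabla\Phi(\w_t)\big).
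\]
This vector differs from $\tm_{t+1}-\nabla\Phi(\w_t)$ by
$(1-\beta)(\nabla\Phi(\w_t)-\nabla\Phi(\w_{t-1}))$, so the first hypothesis
holds with $\kappa=L$. Split it into its conditional mean and a centered part.
Convexity of $\|\cdot\|^2$ and Lemma~\ref{lem:bias} give
\[
\E_tb_t^2\le(1-\beta)M_{t-1}^2+\beta(L_fC_gU_t+\alpha L_\phi Y_t)^2
+\beta^2\sigma_m^2 .
\]
So the second hypothesis holds with $\theta=\beta$ and
$\nu_t=\sigma_m\sqrt\beta+L_fC_gU_t+\alpha L_\phi Y_t$. Hence
\begin{equation}\label{eq:M}
\rms{M_t}\le\sqrt{\frac{\E M_1^2}{\beta T}}+\sigma_m\sqrt\beta
+L_fC_g\rms{U_t}+\alpha L_\phi\rms{Y_t}+\frac L\beta\,2\eta S .
\end{equation}

\medskip\noindent{\bf Closing the loop.} Substitute \eqref{eq:U} and
\eqref{eq:Y} into \eqref{eq:M}. The noise terms add up to $N$, and the
coefficients of $2\eta S$ add up to $\Gamma$. The initial terms add up to
$\sum_{j=1}^3\sqrt{\Gamma_j\Delta_{0,j}/T}$, where $\Gamma_j$ and $\Delta_{0,j}$
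are the $j$-th summands of $\Gamma$ and $\Delta_0$. By Cauchy--Schwarz,
\[
\rms{M_t}\le\sqrt{\Gamma\Delta_0/T}+N+2\eta\Gamma S .
\]
Using $(p+q+r)^2\le3(p^2+q^2+r^2)$ and $\eta\Gamma\le1/4$, we obtain
\begin{equation}\label{eq:gain}
\rms{M_t}^2\le\frac{\Delta_0}{\eta T}+3N^2+\frac34S^2 .
\end{equation}
On the other hand, smoothness of $\Phi$ gives
\begin{align*}
\Phi(\w_{t+1})-\Phi(\w_t)
&\le-\eta\langle\nabla\Phi(\w_t),\tm_{t+1}\rangle
+\frac{L\eta^2}2\|\tm_{t+1}\|^2\\
&=\frac\eta2\Big(M_t^2-\|\nabla\Phi(\w_t)\|^2-(1-L\eta)\|\tm_{t+1}\|^2\Big).
\end{align*}
Take expectations, average over $t$, and use $L\eta\le\Gamma\eta\le1/4$:
\begin{equation}\label{eq:descent}
\rms{\nabla\Phi(\w_t)}^2+\frac34S^2\le\frac{2\Delta}{\eta T}+\rms{M_t}^2 .
\end{equation}
Adding \eqref{eq:gain} and \eqref{eq:descent} proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{apd:main}

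\begin{proof}
Let $B_{\min}=\min\{B,B_-,B_a\}$ and
$C_1=(\sigma+C_fC_g+C_f\sigma+\alpha\sigma)^2$, so that
$\sigma_m^2\le C_1/B_{\min}$. For any $\epsilon>0$, choose
\begin{align*}
\beta&=\min\Big\{1,\frac{B_{\min}\epsilon^2}{12C_1}\Big\}, &
\gamma&=\min\Big\{\frac12,\frac{B_-\epsilon^2}{384L_f^2C_g^2\sigma^2}\Big\},\\
\eta'&=\min\Big\{\frac\lambda{2L_\phi^2},
\frac{\lambda B_a\epsilon^2}{384\alpha^2L_\phi^2\sigma^2}\Big\}, &
0<\eta&\le\frac1{12}\min\Big\{\frac\beta L,\frac{B\gamma}{nL_fC_g^2},
\frac{\lambda^2\eta'}{\alpha L_\phi^2}\Big\}.
\end{align*}
Then $\eta\Gamma\le1/4$ and
$N\le(12^{-1/2}+2\cdot384^{-1/2})\epsilon<0.4\,\epsilon$, so
$3N^2<\epsilon^2/2$. By Theorem~\ref{thm:formal},
\[
\frac1T\sum_{t=1}^T\E\|\nabla\Phi(\w_t)\|^2\le\epsilon^2
\qquad\text{whenever}\qquad T\ge\frac{4\Delta+2\Delta_0}{\eta\epsilon^2}.
\]
The standard initialization has $\E U_1^2\le\sigma^2/B_-$, $\E Y_1^2\le1$ and
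$\tm_2=\m_2$. Lemma~\ref{lem:bias} then gives
$\E M_1^2\le2L_f^2C_g^2\sigma^2/B_-+2\alpha^2L_\phi^2+\sigma_m^2$, so
$\Delta_0=\O(1)$. With the largest $\eta$ allowed above, it suffices to take
\[
T=\O\Big(\max\Big\{\frac1{B_{\min}},\frac n{BB_-},\frac1{\lambda^3B_a}\Big\}
\epsilon^{-4}+\max\Big\{\frac nB,\frac1{\lambda^3}\Big\}\epsilon^{-2}\Big).
\]
The $\epsilon^{-2}$ term, which is also present in~\cite[Appendix~B]{qi}, comes
only from the caps $1$, $1/2$ and $\lambda/(2L_\phi^2)$. It is absent once
$\epsilon$ is small enough that no cap is active. Setting $B_-=\Theta(B)$
completes the proof.
\end{proof}

\end{document}
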